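# No spurious stationary points for the sigmoid Weston-Watkins loss in multiclass classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines what is computed when the non-convex sigmoid Weston-Watkins support vector machine (SVM) is trained by a descent method. Majorization-Minimization (MM) schemes for this model were known to approach stationary points, with no guarantee on their quality. We assume that the class probabilities are ranked in the same order as unknown linear scores. The link function is unspecified and may vary with the input. Under regularity and signal conditions, we prove that *every* stationary point of the penalized empirical loss, without bias terms, is close to the Bayes classifier. With a soft cap on the norm of the weights, its excess risk is of order $(n\log K/K)^{(1+\alpha)/(1+2\alpha)}$, for $K$ examples, $n$ features and noise exponent $\alpha\in[0,1]$. This rate is minimax up to the logarithm. MM attains it in polynomial time from any initial point, and a single-pass variant removes the logarithm. A four-class example shows that the signal condition cannot be dropped.

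**Keywords:** Majorization-minimization, Multiclass classification, Non-convex optimization, Label noise, Maximum score estimation

## 1 Introduction

This work concerns the quality of linear multiclass classifiers obtained by non-convex training. The Weston-Watkins SVM [19] replaces the misclassification error with a sum of losses, one for each margin between the observed class and a competing class. A convex loss can be minimized globally, but label noise may bias its minimizer however large the dataset is. The sigmoid loss follows the error more closely, at the price of convexity.

Camellini et al. [3] designed batch and incremental MM algorithms for smooth Weston-Watkins losses. For the sigmoid, their theory shows that the gradient vanishes in the limit. It leaves open whether the resulting classifier is any good. We answer this question for a broad semiparametric family of label distributions.

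**Contributions.** *(i)* We prove that all stationary points of the penalized empirical loss are nearly Bayes optimal. With a soft norm cap, they all attain the minimax rate up to a logarithm, and they tolerate a small fraction of adversarial labels. With the unmodified penalty of [3], they attain a slower polynomial rate. With bias terms, the result holds at stationary points that pass a simple test. *(ii)* We deduce global guarantees for both MM algorithms of [3], and give a single-pass method of optimal sample complexity. *(iii)* We verify the assumptions for log-concave features. For Gaussian features and incoherent classes, only the most likely class needs to be informative, and all constants are polynomial in the number of classes. *(iv)* We prove a matching lower bound, and construct a spurious local minimizer when the signal condition fails.

**Related works.** The closest result concerns two classes. Diakonikolas et al. [7] showed that, under Massart (bounded) noise, stationary points of the *population* sigmoid loss on the sphere are close to the target or its opposite. Their sample size is of order $n/\epsilon^4$ for accuracy $\epsilon$. Li and Zhang [12] treated Tsybakov noise in the same way. We borrow from these papers the idea of correlating the gradient with the target on a slab. Nearly optimal binary learners for Massart noise use staged online updates [20, 21], which inspire Section 4.2. Empirical landscapes with a known link function were studied in [16].

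With several classes, the pairwise weight vectors are coupled and may have very different norms, so one pair can mask another. Each pair may also be uninformative on most of the space. Our analysis resolves both difficulties, directly for the empirical loss.

The ranking assumption is due to Manski [14] and Fox [9]. The Weston-Watkins objective with the step loss is the pairwise maximum score criterion of [9], and the sigmoid smooths it in the manner of Horowitz [10]. In growing dimension, the cube-root rate for two classes was obtained in [17] through global maximization of a combinatorial score. To our knowledge, no polynomial-time estimator was known to reach this rate under unrestricted input dependence of the noise, even for two classes. Ranking conditions also appear in the analysis of policy gradient methods [15].

Multiclass learning with noisy labels is hard for statistical query algorithms when the features are arbitrary [8]. For adversarial labels, $Q$ classes and optimal error $\mathrm{opt}$, recent polynomial-time methods combine binary classifiers. They reach error $\tilde O(Q^{3/2}\sqrt{\mathrm{opt}})$ for Gaussian features [4] and $\tilde O(Q\,\mathrm{opt})$ for log-concave ones [6]. They need no ranking assumption, but their guarantees do not approach the Bayes error.

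Section 2 states the model, and Section 3 analyzes the stationary points. Algorithms are discussed in Section 4 and negative results in Section 5. Section 6 concludes.

## 2 Problem formulation

### 2.1 The sigmoid Weston-Watkins loss and its regularization

The training set is $\{(x_k,y_k)\}_{1\le k\le K}\subset\mathbb R^n\times\{1,\dots,Q\}$, with $n,Q\ge2$ and $K\ge3$. A matrix $W\in\mathbb R^{Q\times n}$ with rows $w_q$ defines the classifier $M_W(x)=\operatorname{argmax}_q w_q^\top x$. We write $w_{pq}=w_p-w_q$, and use Euclidean and Frobenius norms. Bias terms are deferred to Section 3.4.

The objective is $\Phi=\mathcal L+f$, where

$$\mathcal L(W)=\frac1K\sum_{k=1}^K\sum_{q\ne y_k}\rho(w_{y_kq}^\top x_k),\qquad \rho(v)=\frac1{1+e^v},\tag{1}$$

$$f(W)=\lambda\sum_{i,j}\varphi(W_{ij})+\frac\eta2\|W\|^2+\frac12\big(\|W\|-R_0\big)_+^2 .\tag{2}$$

The function $h=-\rho'$ is even. It satisfies $|h'(v)|\le h(v)\le e^{-|v|}$, and $h\ge1/6$ on $[-1,1]$.

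As in [3], the potential $\varphi$ is even and nondecreasing on $[0,+\infty[$, its derivative is $\bar\psi$-Lipschitz, and $\varphi(\sqrt\cdot)$ is concave. Thus $\psi(v)=\varphi'(v)/v$, extended by continuity, lies in $[0,\bar\psi]$. We take $\eta>0$ and $0\le\lambda\bar\psi\le\eta$. The last term in (2) is a soft norm cap, and $R_0=+\infty$ gives the penalty of [3].

### 2.2 Data model

The examples are independent copies of $(x,y)$, and $\pi_q(x)=\mathbb P(y=q\mid x)$. An adversary who sees the whole sample may then alter up to $\zeta K$ labels. The standard setting is $\zeta=0$.

**Assumption 1 (features).** There is $L\ge1$ such that, for every orthonormal pair $(u,v)$, the vector $(u^\top x,v^\top x)$ has a density bounded by $(t_1,t_2)\mapsto Le^{-(|t_1|+|t_2|)/L}$.

**Assumption 2 (ranking).** There are $W^*$ and $\alpha\in[0,1]$ such that, with $u_{pq}=w^*_{pq}/\|w^*_{pq}\|$ and $d_{pq}(x)=u_{pq}^\top x$,
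$$d_{pq}(x)>0\ \Longrightarrow\ 0\le\pi_p(x)-\pi_q(x)\le L\,d_{pq}(x)^\alpha .$$
We normalize $\sum_qw_q^*=0$ and $\max_{p,q}\|w^*_{pq}\|=1$, so that $\|W^*\|\le\sqrt Q$. Each row is at distance at least $\Delta>0$ from every other row, and from every line through two other rows.

**Assumption 3 (informative slabs).** There is $\kappa\in\,]0,1]$ such that, for all $p\ne q$, all unit vectors $u$ and all $\omega\in\,]0,1]$,
$$\mathbb P\Big(|u^\top x|\le\omega,\ \ |\pi_p(x)-\pi_q(x)|\ge\kappa\min\{1,|d_{pq}(x)|\}^\alpha\Big)\ge\kappa\,\omega .$$

The case $\alpha=0$ corresponds to Massart noise, and the upper bound in Assumption 2 is then automatic. The case $\alpha=1$ corresponds to smooth choice models. A suitable $\Delta$ exists whenever $M_{W^*}$ assigns an open region to every class.

By Assumption 2, $M_{W^*}$ is a Bayes classifier. We measure the quality of $W$ by
$$\mathcal E(W)=\mathbb P(M_W(x)\ne y)-\mathbb P(M_{W^*}(x)\ne y),\qquad \operatorname{err}(W)=\inf_{s>0}\max_{p,q}\|w_{pq}/s-w^*_{pq}\|.$$
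Both quantities are at most $1$.

Throughout, $C$ and $c$ denote positive constants that may change between lines. Unless stated otherwise, $C$ and $1/c$ are bounded by a fixed polynomial in $Q$, $L$, $1/\kappa$ and $1/\Delta$. They never depend on $n$ or $K$.

### 2.3 Applicability of the assumptions

Let $\Gamma\in\,]0,1]$. We call $W^*$ *$\Gamma$-spread* if the following holds for all $p\ne q$ and every unit vector $u$. There exist $v\perp u$ with $\|v\|\le1$, and $p'\in\{p,q\}$, such that $v^\top w^*_{p'r}\ge\Gamma$ for all $r\notin\{p,q\}$. In other words, every hyperplane through the origin enters the region where $p$ or $q$ wins.

**Proposition 1.** *Let $x$ be isotropic and log-concave, let Assumption 2 hold, and let $\sigma\in\,]0,1]$. Consider the inequality*
$$|\pi_p(x)-\pi_q(x)|\ge\sigma\min\{1,|d_{pq}(x)|\}^\alpha.\tag{3}$$
*There is an absolute constant $C_0$ such that Assumption 1 holds for every $L\ge C_0$, and the following statements are true.*

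*(i) If (3) holds for all pairs whenever $\max_{r,r'}|x^\top w^*_{rr'}|\le C_0\log Q$, then Assumption 3 holds with $\kappa=\sigma/C_0$.*

*(ii) If (3) holds whenever $M_{W^*}(x)\in\{p,q\}$, and $W^*$ is $\Gamma$-spread, then Assumption 3 holds with $\kappa=\sigma(\Gamma/Q)^{C_0Q}$. For Gaussian $x$, it holds with $\kappa=\sigma Q^{-C_0/\Gamma^2}$.*

*(iii) If each row is at distance at least $\Delta$ from the affine hull of the others, then $W^*$ is $\Delta/2$-spread. If, before normalization, the rows are unit vectors with pairwise inner products in $[-1/4,1/4]$, one can take $\Gamma=1/16$ and $\Delta=1/3$.*

The proof is in Appendix A.

**Remark 1.** Item (i) covers $\pi(x)=\operatorname{softmax}(W^*x/T(x))$ for any unknown function $T$ with values in $[1/T_0,T_0]$. Here $\alpha=1$, $L\ge T_0$ and $\sigma=\Delta Q^{-1-C_0T_0}/T_0$.

Item (ii), with $\alpha=0$, covers labels that are replaced by a uniformly random class with an arbitrary input-dependent probability at most $1-\sigma$. By (iii), it applies to every affinely independent family of rows, hence generically when $Q\le n+1$. It also applies to incoherent families, whose size can be exponential in $n$.

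## 3 Analysis of the stationary points

### 3.1 Main results

For a sufficiently small constant $c_*$, define the radius
$$\bar R=c_*\min\Big\{\Big(\frac K{n\log K}\Big)^{\frac1{1+2\alpha}},\ (\zeta\log K)^{-\frac1{1+\alpha}}\Big\}.\tag{4}$$

The first theorem does not involve the penalty. Inside the ball of radius $\bar R$, the target is always a descent direction. Moreover, the negative gradient can point outwards only near the target ray.

**Theorem 1.** *Let Assumptions 1–3 hold and $\bar R\ge1$. With probability at least $1-1/K$, the following holds for every $W$ with $\|W\|\le\bar R$. Set $G=-\nabla\mathcal L(W)$ and $R=\max\{1,\|W\|\}$.*

*(i) $\langle G,W^*\rangle\ge cR^{-2-\alpha}$.*

*(ii) If $\langle G,W\rangle\ge\frac14\|G\|\|W\|$, then $\operatorname{err}(W)\le C/R$ and $\mathcal E(W)\le CR^{-1-\alpha}$.*

Call $W$ *nearly stationary* if $\|\nabla\Phi(W)\|\le c_\circ\bar R^{-2-\alpha}$, where $c_\circ\le1$ is a sufficiently small constant.

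**Theorem 2.** *On the event of Theorem 1, every nearly stationary point $W\in\mathbb R^{Q\times n}$ satisfies the following bounds.*

*(a) If $R_0=\bar R/2$ and $\eta\le\bar R^{-3-\alpha}$, then $\operatorname{err}(W)\le C/\bar R$ and*
$$\mathcal E(W)\le C\Big[\Big(\frac{n\log K}K\Big)^{\frac{1+\alpha}{1+2\alpha}}+\zeta\log K\Big].$$

*(b) If $R_0=+\infty$ and $\eta\ge2Q/\bar R^2$, then $\operatorname{err}(W)\le C\eta^{\frac1{3+\alpha}}$ and $\mathcal E(W)\le C\eta^{\frac{1+\alpha}{3+\alpha}}$.*

For $\zeta=0$, case (a) gives excess risk $O(n\log K/K)$ under Massart noise. For $\alpha=1$, it gives the cube-root estimation rate.

### 3.2 Estimates for one pair of classes

Fix $p\ne q$. Write $u=u_{pq}$, $d=d_{pq}(x)$ and $\xi=\mathbf 1_{y=p}-\mathbf 1_{y=q}$. For $w\in\mathbb R^n$, let $z=w^\top x$, let $w^\perp$ be the component of $w$ orthogonal to $u$, and set
$$\omega=\frac1{\max\{1,\|w\|\}},\qquad \tau=\omega\max\{1,\|w^\perp\|\},\qquad X=\frac{h(z)\,d}\tau,\qquad Y=h(z)\,z .$$
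Here $\omega$ is the width of the slab on which the gradient concentrates, and $\tau$ is the typical size of $|d|$ on that slab. Note that $\omega\le\tau\le1$.

**Lemma 1.** *For every $w\in\mathbb R^n$,*
$$\mathbb E\exp\Big(-\frac{|z|}2+\frac{|d|}{4L\tau}\Big)\le22L^3\omega,\tag{5}$$
$$\mathbb E[\xi X]\ge c\,\omega\tau^\alpha,\qquad \mathbb E[\xi Y]\le C\omega\tau^\alpha .\tag{6}$$

*Proof.* Let $\bar w=w/\|w\|$, or any unit vector if $w=0$. Write $u=\cos\vartheta\,\bar w+\sin\vartheta\,v$, with $\vartheta\in[0,\pi]$ and $v\perp\bar w$ a unit vector.

If $\|w\|\le1$, then $\omega=\tau=1$ and (5) follows by integrating the density bound. Otherwise $\tau=\max\{\omega,\sin\vartheta\}$ and
$$d=\cos\vartheta\,\omega z+\sin\vartheta\,v^\top x,\qquad\text{so}\qquad |d|\le\tau(|z|+|v^\top x|).\tag{7}$$
The left side of (5) is then at most
$$L\int e^{-|t_1|/(4\omega)}dt_1\int e^{-3|t_2|/(4L)}dt_2\le22L^2\omega .$$

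We have $\mathbb E[\xi\mid x]=\pi_p-\pi_q$, $|Y|\le e^{-|z|/2}$, and $|\pi_p-\pi_q|\le L\tau^\alpha(1+|d|/\tau)$. Hence (5) gives the second inequality in (6).

For the first one, let $S=\{|\bar w^\top x|\le\omega\}$. On $S$ we have $|z|\le1$, so $h(z)\ge1/6$. For every $\epsilon>0$,
$$\mathbb P(S,\ |d|\le\epsilon\tau)\le4L^2\epsilon\,\omega.\tag{8}$$
Indeed, if $\tau=\omega$, this holds because the density of $d$ is at most $2L^2$. If $\tau=\sin\vartheta>\omega$, then for each value of $\bar w^\top x$ the event confines $v^\top x$ to an interval of length $2\epsilon$.

Take $\epsilon=\kappa/(8L^2)$. By Assumption 3 and (8), a subset of $S$ of probability at least $\kappa\omega/2$ satisfies $|d|\ge\epsilon\tau$ and $|\pi_p-\pi_q|\ge\kappa(\epsilon\tau)^\alpha$. Since $(\pi_p-\pi_q)d\ge0$ almost surely, $\mathbb E[\xi X]\ge\kappa^2\epsilon^2\omega\tau^\alpha/12$. ∎

The empirical counterpart, with $\xi_k$ computed from the possibly altered labels, is
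$$g_{pq}(w)=\frac1K\sum_{k=1}^K\xi_k\,h(w^\top x_k)\,x_k .$$

**Lemma 2.** *If $\bar R\ge1$, then with probability at least $1-1/K$, for all $p\ne q$ and all $\|w\|\le2\bar R$,*
$$u_{pq}^\top g_{pq}(w)\ge c\,\omega\tau^{1+\alpha},\qquad w^\top g_{pq}(w)\le C\omega\tau^\alpha .\tag{9}$$

*Proof.* The constants below do not depend on $c_*$, which is chosen last. Since $\bar R\ge1$, we have $K\ge n/c_*$. So $K/n$ exceeds any of these constants, and $2\bar R\le K$.

Let $\delta=n\log K/K$. From $\omega\ge1/(2\bar R)$ and (4), we get $\delta\le2c_*\omega^{1+2\alpha}$ and $\zeta\log K\le2c_*\omega^{1+\alpha}$. Therefore
$$\sqrt{\omega\delta}+\delta+\zeta\log K\le5\sqrt{c_*}\,\omega\tau^\alpha .\tag{10}$$

Fix $w$, and let $Z=|X|\mathbf 1_{|X|>8L\log K}$. Since $Z\le|X|e^{|X|/(8L)}/K$, inequality (5) gives $\mathbb EZ\le C/K$. It also bounds the $j$-th absolute moments of $\xi X$, $\xi Y$ and $Z$ by $22L^3\omega\,j!\,(4L)^j$.

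By Bernstein's inequality [2, Theorem 2.10], with probability at least $1-6K^{-12n}$, the three averages over the unaltered sample are within $C(\sqrt{\omega\delta}+\delta)$ of their means. Altering $\zeta K$ labels changes the average of $\xi Y$ by at most $2\zeta$. It changes the average of $\xi X$ by at most $16L\zeta\log K+\frac2K\sum_kZ_k$. For small $c_*$, (6) and (10) give (9) at $w$.

Apply this to every pair of classes and every point of a $K^{-8}$-net of the ball. The net has at most $K^{10n}$ points, so the failure probability is at most $1/(2K)$. By Markov's inequality, $\frac1K\sum_k\|x_k\|^2\le K^2$ except with probability $1/(2K)$.

On this event, the left sides of (9) are $K^2$-Lipschitz in $w$, because $h$ and $z\mapsto zh(z)$ are $1$-Lipschitz. Moving to the nearest net point changes them by at most $K^{-6}$, and changes $\omega$ and $\tau$ by a factor of at most $2$. Since $\omega\tau^{1+\alpha}\ge K^{-3}$, (9) extends to the whole ball. ∎

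### 3.3 Coupling the pairs

Given $W$, let $\omega_{pq}$ and $\tau_{pq}$ be the above quantities for $w=w_{pq}$, and let $\tau_{\max}(W)=\max_{p\ne q}\tau_{pq}$. With $R=\max\{1,\|W\|\}$, we have $\omega_{pq}\ge1/(2R)$.

**Lemma 3.** *For every $W$:*

*(i) there is $s\in\mathbb R$ such that $\max_{p,q}\|w_{pq}-sw^*_{pq}\|\le16R\,\tau_{\max}(W)/\Delta$;*

*(ii) $\mathcal E(W)\le C\operatorname{err}(W)^{1+\alpha}$.*

*Proof.* (i) Write $w_{pq}=s_{pq}w^*_{pq}+w_{pq}^\perp$. Then $\|w_{pq}^\perp\|\le\tau_{pq}/\omega_{pq}\le\chi$, where $\chi=2R\tau_{\max}$. For distinct $p,q,r$, the identity $w_{pq}+w_{qr}=w_{pr}$ gives
$$\|(s_{pq}-s_{pr})w^*_{pq}+(s_{qr}-s_{pr})w^*_{qr}\|\le3\chi .$$
Projecting orthogonally to $w^*_{qr}$ yields $|s_{pq}-s_{pr}|\le3\chi/\Delta$. With $s=s_{12}$, it follows that $\|w_{1q}-sw^*_{1q}\|\le4\chi/\Delta$ for all $q$. The triangle inequality concludes.

(ii) Suppose that $\|w_{pq}/s-w^*_{pq}\|\le\epsilon$ for all pairs, with $s>0$. We may assume $\epsilon\le\Delta/2$. If $M_{W^*}(x)=p$ and $M_W(x)=q\ne p$, then $d_{pq}(x)\ge0\ge w_{pq}^\top x$. Hence $0\le d_{pq}(x)\le(2\epsilon/\Delta)|v^\top x|$, for a unit vector $v\perp u_{pq}$ that does not depend on $x$. The conditional excess risk at $x$ is at most $Ld_{pq}(x)^\alpha$. By Assumption 1,
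$$\mathcal E(W)\le Q^2L^2\int(2\epsilon|t|/\Delta)^{1+\alpha}e^{-|t|/L}dt\le C\epsilon^{1+\alpha}.\qquad∎$$

*Proof of Theorem 1.* Work on the event of Lemma 2. Because $h$ is even, for every matrix $V$,
$$\langle G,V\rangle=\sum_{p<q}v_{pq}^\top g_{pq}(w_{pq}).\tag{11}$$
Thus (9) gives
$$\langle G,W^*\rangle\ge c\sum_{p<q}\omega_{pq}\tau_{pq}^{1+\alpha},\qquad \langle G,W\rangle\le C\sum_{p<q}\omega_{pq}\tau_{pq}^\alpha .\tag{12}$$
Item (i) follows from $\tau_{pq}\ge\omega_{pq}\ge1/(2R)$. For (ii), we may assume that $R=\|W\|$ exceeds a large constant, since the claim is otherwise trivial.

*Step 1: all pairs are aligned.* The angle condition implies
$$\langle G,W^*\rangle\le\sqrt Q\,\|G\|\le\frac{4\sqrt Q}{R}\langle G,W\rangle .$$
By (12), for some $\tau_0=C/R$,
$$\sum_{p<q}\omega_{pq}\tau_{pq}^\alpha(\tau_{pq}-\tau_0)\le0 .\tag{13}$$
A negative term has $\omega_{pq}\le\tau_{pq}<\tau_0$, so it is at least $-\tau_0^{2+\alpha}$. In particular, a pair with a small weight vector cannot compensate for a misaligned pair. A term with $\tau_{pq}\ge2\tau_0$ is at least $\tau_{pq}^{1+\alpha}/(4R)$. For such a pair, (13) gives $\tau_{pq}^{1+\alpha}\le4Q^2R\tau_0^{2+\alpha}$. Hence $\tau_{\max}\le C/R$.

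*Step 2: the common scale is positive.* Take $s$ from Lemma 3(i), and let $E$ have rows $w_{q1}-sw^*_{q1}$. Then $\|E\|\le CR\tau_{\max}\le R/8$. The matrix $W-sW^*-E$ has identical rows, so it is orthogonal to $G$ by (11). Consequently
$$\tfrac14R\|G\|\le\langle G,W\rangle\le s\langle G,W^*\rangle+\tfrac18R\|G\|.$$
Since $0<\langle G,W^*\rangle\le\sqrt Q\|G\|$, we get $s\ge R/(8\sqrt Q)$. Therefore $\operatorname{err}(W)\le C\tau_{\max}\le C/R$, and Lemma 3(ii) bounds the risk. ∎

*Proof of Theorem 2.* The gradient $\nabla f(W)$ multiplies each entry of $W$ by a factor in $[\eta',2\eta']$, where $\eta'=\eta+(1-R_0/\|W\|)_+$ and $\eta'=\eta$ at $W=0$. Hence
$$\langle\nabla f(W),W\rangle\ge\eta'\|W\|^2\ge\tfrac12\|\nabla f(W)\|\|W\|.\tag{14}$$

We first show that $\|W\|\le\bar R$. We have $\nabla f=G+\nabla\Phi$, and $\langle G,W\rangle\le Q$ because $zh(z)\le1$. If $\|W\|>\bar R$, then (14) gives $\eta'<2Q/\bar R^2$. This is impossible in case (b). In case (a), $\eta'>1/2$, so it is impossible once $\bar R^2\ge4Q$; for smaller $\bar R$, the claim is trivial.

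For small $c_\circ$, Theorem 1(i) now gives $\|\nabla\Phi(W)\|\le\|G\|/6$. By (14),
$$\langle G,W\rangle\ge\big(\tfrac12\|G\|-\tfrac32\|\nabla\Phi(W)\|\big)\|W\|\ge\tfrac14\|G\|\|W\|,$$
so Theorem 1(ii) applies.

It remains to bound $R$ from below. If $\|W\|\le R_0$, then $2\eta R\ge\|\nabla f(W)\|\ge\frac56\|G\|\ge cR^{-2-\alpha}$. Thus $R\ge\min\{R_0,\,c\,\eta^{-1/(3+\alpha)}\}$, which yields both cases. ∎

**Remark 2.** The upper bound in Assumption 2 only serves to obtain the sharp rate. Without it, the second inequalities in (6) and (9) hold with $\tau^\alpha$ replaced by $1$. Then (13) becomes $\sum\omega_{pq}(\tau_{pq}^{1+\alpha}-C/R)\le0$. Its negative terms are at least $-(C/R)^{1+1/(1+\alpha)}$, so $\tau_{\max}\le CR^{-1/(1+\alpha)^2}$. Step 2 is unchanged, and Lemma 3(ii) holds with exponent $1$. Theorem 1(ii) therefore remains true with both bounds replaced by $CR^{-1/4}$.

### 3.4 Bias terms

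Now let the scores be $w_q^\top x+b_q$, with $b$ unpenalized as in [3]. A guarantee that is uniform over all biases should not be expected: with two classes and Gaussian features, the problem is already superpolynomially hard for statistical query algorithms [5].

Call $(W,b)$ *$B$-central* if $|b_p-b_q|\le B\|w_{pq}\|$ for all pairs. This means that every pairwise hyperplane passes within distance $B$ of the origin, which can be checked on the output.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $d_{pq}(x)=(x^\top w^*_{pq}+b_p^*-b_q^*)/\|w^*_{pq}\|$, where $(W^*,b^*)$ is $B$-central. Let Assumption 3 hold for all slabs $\{|u^\top x+o|\le\omega\}$ with $|o|\le B$. If $\bar R\ge1$, then with probability at least $1-1/K$, the risk bounds of Theorem 2 hold at every $B$-central stationary point. The constants now also depend polynomially on $B$.*

*Proof.* We list the changes to the previous proofs. For one pair, write $z=w^\top x+\|w\|o$ and $d=u^\top x+o^*$, with $|o|,|o^*|\le B$. The slab becomes $S=\{|\bar w^\top x+o|\le\omega\}$. If $\|w\|\le1$, keep $\tau=1$. Otherwise the identity in (7) gains the term $o'=o^*-o\cos\vartheta$, and we set $\tau=\max\{\omega,\sin\vartheta,|o'|\}\le1+2B$. Then $|d|\le\tau(|z|+|v^\top x|+1)$, so (5) holds up to a factor $2$.

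To replace (8), fix a constant $D\ge4$. If $|o'|\le D\max\{\omega,\sin\vartheta\}$, then (8) holds with an extra factor $D$. Otherwise, the event $S\cap\{|d|\le\tau/2\}$ forces $|v^\top x|\ge D/4$. Its probability is at most $4L^2\omega e^{-D/(4L)}$, which is at most $\kappa\omega/2$ for large $D$. So Lemma 1 holds.

Lemma 2 follows with a net of the $B$-central pairs, after enlarging the exponent $12n$. The values of $\tau$ at neighboring points agree up to a constant factor.

At a stationary point, $\nabla_b\mathcal L=0$. So (12) and $\langle G,W\rangle\le Q$ hold for $G=-\nabla_W\mathcal L$. Steps 1 and 2 and the proof of Theorem 2 are then unchanged.

Finally, $o-o^*\cos\vartheta=o\sin^2\vartheta-o'\cos\vartheta$. Together with $|s_{pq}-s|\le6\chi/\Delta$, this gives $|b_p-b_q-s(b_p^*-b_q^*)|\le CR\tau_{\max}$. The proof of Lemma 3(ii) applies with $|v^\top x|+1$ in place of $|v^\top x|$. ∎

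## 4 Algorithmic consequences

We return to the model without bias terms.

### 4.1 Batch and incremental MM approaches

The half-quadratic curvature of [3] is the operator $A(W)$ defined by
$$\langle V,A(W)V\rangle=\frac\beta K\sum_{k,q}(v_{y_kq}^\top x_k)^2+\sum_{i,j}\big(\lambda\psi(W_{ij})+\eta\big)V_{ij}^2,\qquad\beta=\frac1{6\sqrt3}.$$
If $R_0<+\infty$, we add the identity to account for the cap, whose gradient is $1$-Lipschitz. The spectrum of $A(W)$ lies in $[\eta,\mu]$, where $\mu=\beta Q\|\frac1K\sum_kx_kx_k^\top\|_{\rm op}+2\eta+1$.

The batch iteration is $W^{(t+1)}=W^{(t)}-A(W^{(t)})^{-1}\nabla\Phi(W^{(t)})$. The incremental method splits $\Phi=\sum_i\Phi_i$ along a fixed partition of the data, sharing $f$ equally between blocks. During epoch $t$, it applies the steps $-\gamma_tA(W^{(t)})^{-1}\nabla\Phi_i$ in turn.

**Corollary 1.** *Consider either case of Theorem 2, on its event, and any initial point.*

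*(i) The batch method reaches a nearly stationary point within $C\mu\,(\Phi(W^{(0)})-\inf\Phi)\,\bar R^{4+2\alpha}$ iterations.*

*(ii) For any partition and any positive step-sizes with $\sum\gamma_t=+\infty$ and $\sum\gamma_t^2<+\infty$, all but finitely many epoch iterates of the incremental method are nearly stationary.*

*All these points satisfy the bounds of Theorem 2.*

*Proof.* Majorization gives $\Phi(W^{(t)})-\Phi(W^{(t+1)})\ge\|\nabla\Phi(W^{(t)})\|^2/(2\mu)$. Summing proves (i).

For (ii), we use [3, Theorem 0.2]. For such step-sizes, it gives $\nabla\Phi(W^{(t)})\to0$ under the following conditions: $\Phi$ is bounded below, each $\nabla\Phi_i$ is Lipschitz, the scaling spectra stay in a compact subset of $]0,+\infty[$, and $\|\nabla\Phi_i\|$ is bounded by an affine function of $\|\nabla\Phi\|$. The first three are immediate. The last one holds because $\rho'$ is bounded. ∎

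### 4.2 A single-pass approach

For very large datasets, MM is only needed as a warm-up. Let $\ell_k$ be the loss of one example in (1). Set $V^*=W^*/\|W^*\|$ and $\epsilon_0=\Delta/(8\sqrt Q)$, and let $C_1$ be a large constant.

**Algorithm 1** (target accuracy $\epsilon<\epsilon_0$, with $J=\lceil\log_2(\epsilon_0/\epsilon)\rceil$ stages)

1. Run batch MM, in case (a), on $\lceil C_1n\log n\rceil$ examples. Subtract the mean row from its output and normalize, to obtain $V^{(0)}$.
2. For $j=0,\dots,J-1$:
   - Set $\epsilon_j=2^{-j}\epsilon_0$, $\nu_j=2^{-(J-j)/10}/300$ and $R_j=C_1/(\nu_j\epsilon_j)$.
   - Set $T_j=\lceil n\epsilon_j^2R_j^{3+2\alpha}\rceil$ and $\gamma_j=\epsilon_j\sqrt{R_j/(nT_j)}$.
   - From $V_1=V^{(j)}$, iterate $V_{k+1}=\Pi_j\big(V_k-\gamma_j\nabla\ell_k(R_jV_k)\big)$ on $T_j$ new examples. Here $\Pi_j$ projects onto the ball of center $V^{(j)}$ and radius $\epsilon_j$.
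   - Let $V^{(j+1)}$ be the normalized average of $V_1,\dots,V_{T_j}$.

**Theorem 4.** *Let Assumptions 1–3 hold and $\zeta=0$. Algorithm 1 uses at most $Cn(\log n+\epsilon^{-1-2\alpha})$ examples. After the warm-up, it reads each example once, at cost $O(Qn)$. With probability at least $9/10$, $\operatorname{err}(V^{(J)})\le C\epsilon$ and $\mathcal E(V^{(J)})\le C\epsilon^{1+\alpha}$.*

*Proof.* By Theorem 2, $\|V^{(0)}-V^*\|\le\epsilon_0$ except with probability $1/20$. Condition on a history with $\|V^{(j)}-V^*\|\le\epsilon_j$, and drop the index $j$ from $R,T,\gamma$.

Each iterate $V$ of the stage has rows summing to zero and satisfies $\|V-V^*\|\le2\epsilon_0$. So $c/R\le\omega_{pq}\le C/R$ at $W=RV$. Expanding $\|x\|^2$ in an orthonormal basis containing $\bar w$, Assumption 1 gives $\mathbb E[h(z)^2\|x\|^2]\le Cn\omega$. Hence $\mathbb E\|\nabla\ell_k(RV)\|^2\le Cn/R$.

Let $\bar G(V)=-\mathbb E\nabla\ell_k(RV)$. By Lemma 1, it satisfies (12) with $W=RV$. Treating small $\tau_{pq}$ as in Step 1,
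$$\langle\bar G(V),V^*-V\rangle\ge\sum_{p<q}\omega_{pq}\tau_{pq}^\alpha\Big(c\tau_{pq}-\frac CR\Big)\ge\frac cR\,\tau_{\max}(RV)^{1+\alpha}-CR^{-2-\alpha}.$$
On the other hand, $V^*$ lies in the ball. Telescoping $\|V_k-V^*\|^2$ gives
$$\frac1T\sum_{k=1}^T\mathbb E\langle\bar G(V_k),V^*-V_k\rangle\le\frac{\epsilon_j^2}{2\gamma T}+\frac{C\gamma n}{R}\le CR^{-2-\alpha}.$$
By Jensen's inequality, the average of $\mathbb E\,\tau_{\max}(RV_k)$ is at most $C/R$.

Lemma 3(i) bounds the distance from $V_k$ to the line $\mathbb RV^*$ by $C\tau_{\max}(RV_k)$. This distance is convex, and $\langle V_k,V^*\rangle\ge1/2$. Therefore $\mathbb E\|V^{(j+1)}-V^*\|\le C/R$. For large $C_1$, Markov's inequality gives $\|V^{(j+1)}-V^*\|\le\epsilon_j/2$ except with probability $\nu_j$.

Finally, $\sum_j\nu_j<1/20$. Moreover $T_j\le Cn\epsilon_j^{-1-2\alpha}\nu_j^{-5}\le Cn\epsilon^{-1-2\alpha}2^{-(J-j)/2}$, which is summable. Lemma 3(ii) concludes. ∎

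## 5 Sharpness of the results

The first result shows that no method has a better dependence on $n/K$. Its exponent is the classical one for classification under a margin condition [18].

**Proposition 2.** *For each $Q$, there are $L,\kappa,\Delta,c>0$ with the following property. Let $\alpha\in[0,1]$ and $K\ge n\ge1/c$. For every learning rule, some distribution satisfying Assumptions 1–3 gives excess risk at least $c(n/K)^{\frac{1+\alpha}{1+2\alpha}}$ with probability at least $1/2$, even when $\zeta=0$.*

The second result shows that Assumption 3 cannot be dropped. A class can be lost already for $Q=n+2$, with no noise at all.

**Proposition 3.** *For $n=2$ and $Q=4$, there is a noiseless Gaussian model satisfying Assumptions 1 and 2 with the following property. For every small $\eta>0$, the function $\mathbb E\mathcal L+\frac\eta2\|\cdot\|^2$ has a local minimizer $W$ with $\mathcal E(W)>0.03$.*

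The proofs are in Appendices B and C.

**Remark 3.** The convex losses of [3] are inconsistent under our assumptions. Let $Q=2$ and $x\sim\mathcal N(0,I_2)$. Let $\xi=\operatorname{sign}(x_1)$, flipped with probability $1/4$ when $x_1x_2>0$. For the logistic or squared hinge loss $\tilde\rho$, the risk $F(w)=\mathbb E\tilde\rho(\xi w^\top x)$ is coercive. For every $r\ge0$,
$$\partial_2F(re_1)=-\tfrac18\,\mathbb E|x_2|\;\mathbb E\big[\tilde\rho'(r|x_1|)+\tilde\rho'(-r|x_1|)\big]>0 .$$
The ridge-penalized minimizers of $F$ form a bounded set. At each of them, the derivative of $F$ in the orthogonal direction vanishes. By compactness, their directions stay away from $e_1$, uniformly in the penalty.

## 6 Conclusions

We have shown that, under ranked label noise, stationarity for the sigmoid Weston-Watkins loss is enough for statistical optimality in $n$ and $K$, up to a logarithm. The convergence results for batch and incremental MM thereby become guarantees on the classifier itself.

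Several limitations remain. The ranking assumption excludes general class-dependent confusions. The tuning uses $\alpha$ and bounds on the model constants. The dependence on $Q$ is not optimized, and it is exponential in the non-Gaussian case of Proposition 1(ii). With bias terms, centrality must be checked on the output, since we do not prove that MM produces it.

## A Proof of Proposition 1

In this proof, constants are absolute. We use three standard facts:

- Marginals of isotropic log-concave laws are isotropic and log-concave.
- In dimension $k$, such a density is at least $2^{-8k}$ on the ball of radius $1/9$ [13, Theorem 5.14].
- In dimension $2$, it is at most $Ce^{-c\|\cdot\|}$ [11].

These facts give Assumption 1. They also show that $S=\{|u^\top x|\le\omega\}$ has probability at least $c\omega$.

Let $S_H=S\cap\{\max_{r,r'}|x^\top w^*_{rr'}|\le H\}$. On $S$, the inequality $|x^\top w^*_{rr'}|>H$ forces $|v^\top x|>H-1$ for a fixed unit vector $v\perp u$. A union bound gives $\mathbb P(S_H)\ge c\omega$ for $H=C\log Q$. In the Gaussian case, $H=C\sqrt{\log Q}$ suffices. This proves (i).

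For (ii), take $v$ and $p'$ from the definition of spread. The translate $S_H+a$, with $a=(2H/\Gamma)v$, lies in $S$. On it, class $p'$ beats every $r\notin\{p,q\}$, so (3) holds. If $x$ is Gaussian, the symmetry of $S_H$ gives
$$\mathbb P(S_H+a)=e^{-\|a\|^2/2}\,\mathbb E[\mathbf 1_{S_H}\cosh(a^\top x)]\ge c\,e^{-2H^2/\Gamma^2}\omega .$$

In the general case, project $x$ and $v$ onto the span of $u$ and the rows of $W^*$, which has dimension $k\le Q$. On the open ball of center $v/18$ and radius $\Gamma/18$, class $p'$ beats every $r\notin\{p,q\}$, and the density is at least $2^{-8k}$. This ball contains a concentric cube of side $\Gamma/(9\sqrt k)$ with an axis along $u$. The cube meets $S$ in volume at least $\omega(\Gamma/(9\sqrt k))^k$, which proves (ii).

For (iii), first let the rows be affinely independent. Choose $a_p$, of norm at most $1/\Delta$, such that $a_p^\top w^*_{pr}=1$ for all $r\ne p$. After possibly exchanging $p$ and $q$, some $v=a_p+ta_q$ with $|t|\le1$ is orthogonal to $u$. Then $v^\top w^*_{pr}=1$ for $r\notin\{p,q\}$, and $\|v\|\le2/\Delta$.

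In the incoherent case, let $a_p$ be the unnormalized rows and choose $v$ in the same way. Then $v^\top(a_p-a_r)\ge1/4$, while $\|v\|$ and the diameter of the rows are at most $2$. Finally, the Gram matrix of any two or three rows has eigenvalues at least $1/2$. Hence one can take $\Delta=1/3<1/(2\sqrt2)$. ∎

## B Proof of Proposition 2

In this proof, constants depend only on $Q$. Let $x$ be standard Gaussian. Let the rows of $W^0$ be the consecutive vertices of a regular $Q$-gon in a fixed plane, or two opposite points if $Q=2$. Choose $N\ge e^{cn}$ unit vectors $v_j$ orthogonal to this plane, with $|v_j^\top v_{j'}|\le1/2$ for $j\ne j'$. For $\epsilon\le1$, obtain $W^j$ by adding $\epsilon v_j$ to the first row of $W^0$.

Let $\phi(t)=\operatorname{sign}(t)\min\{1,|t|\}^\alpha$, and define a probability vector by
$$\Lambda_q(s)=\frac1Q+\frac1{2Q^2}\sum_p\phi(s_q-s_p)\ \ge\frac1{2Q}.$$
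The function $\phi$ is nondecreasing and satisfies $|\phi(t)-\phi(t')|\le2|t-t'|^\alpha$. So $s_p>s_q$ implies
$$Q^{-2}\phi(s_p-s_q)\le\Lambda_p(s)-\Lambda_q(s)\le(s_p-s_q)^\alpha .$$

Let $P_0$ have class probabilities $\Lambda(W^0x)$. Let $P_j$ use $\Lambda(W^jx)$ on
$$D_j=\Big\{\min_{p\ne q}|x^\top w^0_{pq}|\le2\epsilon|v_j^\top x|\Big\},$$
and $\Lambda(W^0x)$ elsewhere. Outside $D_j$, the ratios $x^\top w^j_{pq}/x^\top w^0_{pq}$ lie in $[1/2,3/2]$. By Proposition 1(i), $P_j$ therefore satisfies Assumptions 1–3, with $W^*$ the normalization of $W^j$.

Since $v_j^\top x$ is independent of $W^0x$, bounding the Kullback-Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_j\|P_0)\le C\,\mathbb E\big[\mathbf 1_{D_j}|\epsilon v_j^\top x|^{2\alpha}\big]\le C\epsilon^{1+2\alpha}.$$

For $j\ne j'$, consider the event on which $v_j^\top x\ge2$, $v_{j'}^\top x\le-2$, $|x^\top w^0_{12}|\le\epsilon$, and $x^\top w^0_{2r}\ge1$ for all $r\ge3$. It has probability at least $c\epsilon$. On it, the Bayes label is $1$ under $P_j$ and $2$ under $P_{j'}$, each with a probability gap of at least $c\epsilon^\alpha$.

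The excess risks of any classifier under $P_j$ and $P_{j'}$ thus sum to at least $c\epsilon^{1+\alpha}$. A rule with excess risk below half of this value identifies $j$. By Fano's inequality, for some $j$, identification fails with probability at least $1-(CK\epsilon^{1+2\alpha}+\log2)/\log N$. Taking $\epsilon^{1+2\alpha}$ to be a small multiple of $n/K$ concludes the proof. ∎

## C Proof of Proposition 3

Let $a_1,a_2,a_3$ be the unit vectors at angles $-30^\circ$, $210^\circ$ and $90^\circ$. Before normalization, let $W^*$ have rows $a_1,a_2,a_3,-\frac35a_3$, and let $y=M_{W^*}(x)$. Class 4 occupies the sector around $-a_3$ of half-angle $\arctan(1/(5\sqrt3))\approx6.6^\circ$. Its probability $p_4$ exceeds $0.03$. Class 3 occupies $[30^\circ,150^\circ]$, and classes 1 and 2 fill the two remaining sectors.

Let $\mathcal K$ be the convex cone of matrices $V$ such that $v_{13}$ and $v_{23}$ are positive multiples of $a_1-a_3$ and $a_2-a_3$. Define
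$$\Psi(V)=\frac{\log2}{\sqrt{2\pi}}\Big(\frac1{\|v_{13}\|}+\frac1{\|v_{23}\|}\Big)+\frac12\|V\|^2 .$$
This function is strictly convex on $\mathcal K$, and has a unique minimizer $V^0$ there. Optimality gives $v_4=0$ and $v_1+v_2+v_3=0$. Mirror symmetry gives $\|v_{13}\|=\|v_{23}\|$. So $V^0$ is a positive multiple of $(a_1,a_2,a_3,0)$.

Let $\mathcal B$ be a small closed ball around $V^0$, let $R=\eta^{-1/3}$, and consider $W=RV$ with $V\in\mathcal B$. For each pair $\{p,q\}$ other than $\{1,3\}$ and $\{2,3\}$, we have $|v_{pq}^\top x|\ge c\|x\|$ on the sectors of both classes. The sign is correct, except for the pairs $\{1,4\}$ and $\{2,4\}$ on the sector of class 4. Since $\mathbb Ee^{-cR\|x\|}=O(R^{-2})$, these four pairs contribute $2p_4+O(R^{-2})$ to $\mathbb E\mathcal L$.

For $p\in\{1,2\}$, let $J_p(w)=\mathbb E\rho(\operatorname{sign}(d_{p3}(x))\,w^\top x)$. Its integrand is even in $x$. The sectors of classes $p$ and 3 cover the half-plane centered on their common boundary ray. On the rest of these sectors, the margin is at least $cR\|x\|$. So the pair $\{p,3\}$ contributes $\frac12J_p(Rv_{p3})+O(R^{-2})$. Uniformly on $\mathcal B$,
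$$F_R(V):=R\Big[\mathbb E\mathcal L(RV)+\frac\eta2\|RV\|^2-2p_4\Big]=\frac R2\sum_{p=1}^2J_p(Rv_{p3})+\frac12\|V\|^2+O(1/R).$$

We have $J_p(w)\ge\mathbb E\rho(|w^\top x|)$, with equality when $w$ is a positive multiple of $a_p-a_3$. Since $\int_0^\infty\rho=\log2$, it follows that $F_R\ge\Psi-o(1)$ uniformly on $\mathcal B$, and that $F_R(V^0)\to\Psi(V^0)$. Moreover, $J_p(w)\ge\vartheta/(2\pi)$, where $\vartheta$ is the angle between $w$ and $a_p-a_3$.

Let $V_R$ minimize $F_R$ on $\mathcal B$. By these bounds, every cluster point of $V_R$ lies in $\mathcal K$ and satisfies $\Psi\le\Psi(V^0)$. Hence $V_R\to V^0$. For large $R$, the point $V_R$ is interior to $\mathcal B$, so $RV_R$ is a local minimizer. Its fourth row lies strictly inside the triangle formed by the other three. Class 4 is therefore predicted with probability zero, and $\mathcal E(RV_R)\ge p_4>0.03$. ∎
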